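# An Exact Convexity Criterion for Moreau Enhanced Models under Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which generalized Moreau enhancement (GME) matrices are compatible with a convex cost function when the data fidelity is separable but not quadratic. For polyhedral seed norms, we give a necessary and sufficient condition for convexity at some regularization weight. It involves only the tails of the losses and the faces of a polytope, and it remains necessary for every norm. For linearly independent measurements, we derive a converse of the known overall convexity condition. For redundant measurements, the usual entrywise design can miss every admissible enhancement, and deciding whether a full-rank one exists is coNP-complete. As an application, we find the sharp oversampling threshold for full-rank enhancement from clipped samples of a bandlimited signal.

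**Index Terms**—generalized Moreau enhancement, overall convexity, non-quadratic data fidelity, declipping, one-bit measurements.

## I. Introduction

Many inverse problems ask for a signal $x^\star$, sparse after a known transform $\mathfrak L$, from noisy or clipped observations of $Ax^\star$. Yata, Kume and Yamada [1] proposed to combine a likelihood-based data fidelity with a nonconvex regularizer whose strength is limited so that the total cost stays convex. We study their cost function in the following setting.

**Problem 1 (GME model with separable fidelity).** Let $\mathcal X=\mathbb R^n$, and let $\mathcal Z,\widetilde{\mathcal Z}$ be Euclidean spaces. Assume:

- (a) $A\in\mathbb R^{m\times n}$ has nonzero rows $a_1,\dots,a_m$.
- (b) $f_i\in C^2(\mathbb R)$ and $f_i''>0$. At each of $+\infty$ and $-\infty$, the tail of $f_i$ is either *flat* ($f_i''\to0$) or *curved* ($\liminf f_i''>0$).
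- (c) $\Psi$ is a norm on $\mathcal Z$, the maps $\mathfrak L:\mathcal X\to\mathcal Z$ and $B:\mathcal Z\to\widetilde{\mathcal Z}$ are linear, and $\mu>0$.

Decide whether
$$J:=F+\mu\Psi_B\circ\mathfrak L,\qquad F(x):=\sum_{i=1}^m f_i(\langle a_i,x\rangle),$$
is convex over $\mathcal X$, where
$$\Psi_B(z):=\Psi(z)-\min_{z'\in\mathcal Z}\Big[\Psi(z')+\tfrac12\|B(z-z')\|^2\Big].$$

The logistic, log-cosh and pseudo-Huber losses have two flat tails. The loss of a clipped or one-bit sample has one flat tail and one curved tail, as does the log-linear Poisson loss.

Let $\Lambda$ be diagonal with entries $\inf_r f_i''(r)$, and consider:

- $(C_0)$: $A^*\Lambda A\succeq\mu\mathfrak L^*B^*B\mathfrak L$.
- $(C_1)$: $\nabla^2F(x)\succeq\mu\mathfrak L^*B^*B\mathfrak L$ for every $x\in\mathcal X$.
- $(C_2)$: $J$ is convex over $\mathcal X$.

The implications $(C_0)\Rightarrow(C_1)\Rightarrow(C_2)$ are given in [1], [2], where $B$ is designed through $(C_0)$. We call this the *entrywise design*. It discards every sample whose loss has a flat tail, and so it forces $B\mathfrak L=\mathrm O$ for logistic or one-bit data. This raises two questions.

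- **(Q1)** Which matrices $B$ can actually make $J$ convex?
- **(Q2)** When is the entrywise design the best possible, and when do the discarded samples jointly permit a stronger enhancement?

Section II collects notation and tools. Section III answers (Q1) with an exact criterion (Theorem 1). It then treats (Q2) for independent measurements (Theorem 2) and for redundant ones (Theorem 3). Section IV applies the criterion to clipped observations. There we show that the design used in the experiments of [1] is optimal, and we determine how much oversampling is needed to improve on it (Theorems 4 and 5). All proofs are in the appendices.

### Related works

Convexity-preserving regularization goes back to Blake and Zisserman [3] and Nikolova [4]. The regularizer $\Psi_B$ is due to Selesnick [5] for the $\ell_1$ norm, and to Abe, Yamagishi and Yamada [6] in general. For non-quadratic fidelities, sufficient conditions for convexity appear in [1], [2], [7], [8]. To our knowledge, no converse and no characterization of the admissible $B$ has been given for such fidelities.

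Two special cases of our criterion are known in other contexts. For losses with two flat tails, it is the condition for Minkowski summands of polytopes studied by Shephard [9]. For one-bit data, its $(C_1)$ version is the injectivity condition for a ReLU layer found by Puthawala et al. [10]. The complexity of that condition was settled by Froese, Grillo and Skutella [11], and its threshold for Gaussian matrices is studied in [12], [13]. For cosine matrices we meet a tradeoff between mismatches and sign changes, as in the random-field Ising chain [14]. We evaluate it by a direct count.

## II. Preliminaries

### A. Notation

For a compact convex set $Q$, let $h_Q(d):=\max_{q\in Q}\langle q,d\rangle$, and let $Q^d$ be the face where this maximum is attained. In particular, $Q^0=Q$. A norm is *polyhedral* if its unit ball is a polytope. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $\Phi$ for the standard normal distribution function.

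Let $K$ be the unit ball of the dual norm of $\Psi$, and set
$$Q:=\mathfrak L^*(K\cap\operatorname{ran}B^*).$$
Then $Q=-Q$ and $\operatorname{span}Q=\operatorname{ran}(B\mathfrak L)^*$.

For $d\in\mathcal X$, let $I(d)$ consist of the indices $i$ such that either $\langle a_i,d\rangle=0$, or $t\langle a_i,d\rangle$ runs into a curved tail of $f_i$ as $t\to+\infty$. Let $U$ consist of the indices with two curved tails. Thus $U=\{i:\Lambda_{ii}>0\}\subset I(d)$. Set
$$V(d):=\operatorname{span}\{a_i:i\in I(d)\},\qquad V_U:=\operatorname{span}\{a_i:i\in U\}.$$

### B. Selected tools

**Fact 1 (Convex analysis; see [15], [16]).**

- (a) $h_Q(td+v)-th_Q(d)\to\max_{q\in Q^d}\langle q,v\rangle$ as $t\to+\infty$.
- (b) A polyhedron is the sum of a polytope and its recession cone. The metric projection onto a polyhedron is affine on each of finitely many polyhedra that cover the space.
- (c) If a polytope $Q$ has an edge $e$ with direction $w$, then $\{d:e\subset Q^d\}$ is a convex cone that spans $w^\perp$. The edge directions span $\operatorname{span}(Q-Q)$.

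**Fact 2 ([17]).** The function $(-\log\Phi)''$ decreases strictly from $1$ at $-\infty$ to $0$ at $+\infty$. Its value at $0$ is $2/\pi$.

**Fact 3 ([10]; [11, Corollary 7]).** The entrywise map $x\mapsto\max(Ax,0)$ is injective if and only if $\{a_i:\langle a_i,d\rangle\ge0\}$ spans $\mathbb R^n$ for every $d$. For rational $A$, deciding this is coNP-complete.

## III. Properties of Problem 1 and optimality of the entrywise design

### A. Exact criterion for convexity

Each of $(C_0)$, $(C_1)$ and $(C_2)$ persists when $\mu$ decreases. The next theorem decides whether they can hold at all.

**Theorem 1 (Exact criterion).** Fix $B$ in Problem 1.

- (a) $(C_0)$ holds for some $\mu>0$ if and only if $Q\subset V_U$.
- (b) $(C_1)$ holds for some $\mu>0$ if and only if $Q\subset V(d)$ for every $d\in\mathcal X$.
- (c) If $(C_2)$ holds for some $\mu>0$, then
$$(\forall d\in\mathcal X)\qquad Q^d-Q^d\subset V(d).\tag{1}$$
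Conversely, if $\Psi$ is polyhedral and (1) holds, then $(C_2)$ holds for some $\mu>0$.

Far along the ray through $d$, the fidelity keeps its curvature only in $V(d)$. The regularizer keeps its concavity only in the directions of the face $Q^d$. Condition $(C_1)$ asks the fidelity to cover all of $Q$, whereas convexity needs it to cover only that face.

**Corollary 1 (Losses with two flat tails).** Suppose that all tails are flat. Then $(C_1)$ forces $B\mathfrak L=\mathrm O$. Moreover:

- (a) Let $\Psi=\|\cdot\|_1$ and $\mathfrak L=\mathrm{Id}$, and let $A$ have no zero entry. Then $J$ is convex for some $\mu$ if and only if $B=\mathrm O$ or $\operatorname{ran}B^*=\operatorname{span}\{a_i\}$ for some $i$.
- (b) Let $\mathfrak L=\mathrm{Id}$, and let $\Psi$ be the nuclear norm on matrices with at least two rows and two columns. Then $J$ is nonconvex for every $A$, every $\mu$ and every injective $B$.
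- (c) Let $\mathfrak L=A$ list all differences $x_j-x_k$ with $j<k$, and let $\Psi$ be $\|\cdot\|_1$ or $\|\cdot\|_\infty$. Then every injective $B$ makes $J$ convex for small $\mu$.

By (a), logistic regression with a dense design admits only rank-one enhancements, however many samples are available. By (c), logistic pairwise comparisons admit full-rank enhancements that $(C_1)$ cannot detect.

**Remark 1 (The converse in Theorem 1(c) fails for general norms).** Take $\Psi=\|\cdot\|_2$, $\mathfrak L=\mathrm{Id}$, logistic losses, and injective $A$ and $B$. Then $Q$ is a ball, so (1) holds. Fix an open cell of the hyperplane arrangement $\{a_i^\perp\}$. By (4) below, $J(tx)$ minus a linear function of $x$ tends there to $\frac\mu2\langle x,(B^*B)^{-1}x\rangle/\|x\|^2$ as $t\to\infty$. A convex function on an open convex cone that is constant along rays is constant. Hence $J$ can be convex only if $B^*B$ is a multiple of $\mathrm{Id}$.

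### B. A converse for independent measurements

The next result holds at each fixed $\mu$.

**Theorem 2 (Optimality of the entrywise design).** In Problem 1, let the rows of $A$ be linearly independent, and let $f_i$ be quadratic for $i\in U$. Assume one of the following.

- (i) $a_i\notin\operatorname{ran}\mathfrak L^*$ for every $i\notin U$.
- (ii) $\Psi=\|\cdot\|_1$, $\mathfrak L$ is invertible, and for every $i\notin U$ the vector $(\mathfrak L^*)^{-1}a_i$ has at most $\operatorname{rank}B-2$ zero entries.

Then $(C_0)$, $(C_1)$ and $(C_2)$ are equivalent.

**Example 1 (Total variation).** Let $A=\mathrm{Id}$, and let $\mathfrak L$ annihilate constant vectors. Then (i) holds. This covers isotropic and anisotropic total variation, with no restriction on $B$.

### C. Complexity for redundant measurements

When the rows are dependent, samples with flat tails can cover for one another. For one-bit data, changing the signs of rows reduces all losses to $f_i(r)=-\log\Phi(-r)$, up to scale. Then $U=\emptyset$, so the entrywise design yields no enhancement.

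**Theorem 3 (One-bit data).** Let $f_i(r)=-\log\Phi(-r)$, $\Psi=\|\cdot\|_1$ and $\mathfrak L=\mathrm{Id}$.

- (a) Some injective $B$ satisfies $(C_1)$ if and only if $x\mapsto\max(Ax,0)$ is injective.
- (b) Given rational $A$, it is coNP-complete to decide whether $J$ is convex for some injective $B$ and some $\mu>0$.

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time design can always preserve convexity and also reach full rank whenever that is possible.

## IV. Application to clipped and one-bit observations

### A. Formulation via Problem 1

Suppose that $\langle a_i,x^\star\rangle+\varepsilon_i$ is clipped to $[-\vartheta,\vartheta]$, where the $\varepsilon_i$ are independent $\mathcal N(0,s^2)$ variables. Let $\chi_i$ be the sign of this sum. We allow $\vartheta=0$, meaning that only $\chi_i$ is recorded. Up to constants, the likelihood of [18], used in [1], gives
$$f_i(r)=\begin{cases}(r-y_i)^2/(2s^2)&\text{for an unclipped value }y_i,\\ -\log\Phi\big((\chi_ir-\vartheta)/s\big)&\text{for a clipped value.}\end{cases}$$
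By Fact 2, $U$ is the set of unclipped samples, $0<f_i''\le s^{-2}$, and
$$I(d)=U\cup\{i:\chi_i\langle a_i,d\rangle\le0\}.\tag{2}$$

**Example 2 (The experiments of [1]).** There $A=\mathrm{Id}$, $\Psi=\|\cdot\|_1$, and $\mathfrak L$ is the DCT of length $256$, which we take to be the orthonormal DCT-II. Its entries are nonzero multiples of $\cos(\pi k(2i-1)/512)$ with $0\le k<256$. None vanishes, because $k(2i-1)\equiv256\pmod{512}$ is impossible. By Theorem 2(ii), for every $B$ of rank at least two,
$$J\text{ is convex}\iff\mu B^*B\preceq\mathfrak L\Lambda\mathfrak L^*.$$
The choice in [1] is $\mu B^*B=0.99\,\mathfrak L\Lambda\mathfrak L^*$, so it is optimal apart from the safety factor. The rank restriction is needed: $B\mathfrak L=e_i^*$ satisfies (1) even when sample $i$ is clipped.

### B. Sharp oversampling threshold

We now estimate $n$ cosine coefficients from $m\ge n$ samples. Let
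$$t_i=\frac{\pi(2i-1)}{2m},\qquad a_i=(\cos kt_i)_{k=0}^{n-1},\qquad\Psi=\|\cdot\|_1,\qquad\mathfrak L=\mathrm{Id}.\tag{3}$$
The value before clipping is $g(t_i)+\varepsilon_i$, where $g$ is a fixed continuous function on $[0,\pi]$, for example a finite cosine sum. Let $p_+(t)$ and $p_-(t)$ be the probabilities of clipping from above and from below at $t$. Set
$$p:=\frac1\pi\int_0^\pi(1-p_+-p_-)\,dt,\qquad\kappa:=\frac1\pi\int_0^\pi\frac{p_+p_-}{p_++p_-}\,dt.$$

**Theorem 4 (Sharp threshold).** In (3), let $m\to\infty$ with $n/m\to\nu\in(0,1)$, and put
$$\nu^\star:=\max\Big\{p,\ \tfrac23(p+\kappa)\Big\}.$$
With probability tending to one, the following hold.

- (a) If $\nu<\nu^\star$, then for every $\mu$ some injective $B$ satisfies $(C_1)$.
- (b) If $\nu>\nu^\star$, then no injective $B$ makes $J$ convex for any $\mu$. Moreover, $(C_1)$ is equivalent to $(C_0)$ for all $B$ and $\mu$.

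The entrywise design allows an injective $B$ only when $|U|\ge n$, so its threshold is $\nu=p$. Above $\nu^\star$, the clipped samples add nothing to $(C_1)$. Below $\nu^\star$, they supply all of the missing rank.

**Example 3 (Zero signal).** For $g=0$ we get $\nu^\star=\max\{p,(1+3p)/6\}$. The threshold improves on the entrywise one exactly when more than two thirds of the samples are clipped. For one-bit data it is $m=6n$.

### C. Strength of the enhancement

Theorem 4 concerns rank. The size of the admissible matrices changes at a different scale.

**Theorem 5 (Strength).** In (3), let $n\ge2$ and $\mu B^*B=\lambda\,\mathrm{Id}$ with $\lambda>0$.

- (a) If all samples are clipped and $J$ is convex, then, whatever their signs,
$$\lambda\le\frac{8mn}{s^2}\exp\Big(-\frac{\pi(n-1)^2}{m}\Big).$$
- (b) Put $\alpha:=\Phi(-\|g\|_\infty/s)$ and $\ell:=\lceil16\alpha^{-1}\log m\rceil$, and suppose $m\ge60\ell n^2$. For any $\vartheta\ge0$, with probability at least $1-2/m$, condition $(C_1)$ holds with $\lambda=\alpha m/(4\pi s^2)$.

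Without clipping, the largest $\lambda$ allowed by $(C_1)$ is $m/(2s^2)$. One-bit data therefore permit a constant fraction of that strength once $m$ exceeds $n^2$ by a logarithmic factor. When $m\le n^{2-\epsilon}$, they permit only a superpolynomially small fraction. Since $0<f_i''\le s^{-2}$, the gradient of $F$ is Lipschitz, so the matrix in (b) can be used directly in the algorithm of [1, Theorem 2].

## V. Conclusion

We characterized the GME matrices that admit a convex cost for separable fidelities and polyhedral seed norms. The criterion shows that the entrywise design is optimal for a broad class of independent measurements. It also locates the oversampling at which clipped samples begin to permit more.

Our results concern convexity over the entire space, as in [1], and do not characterize convexity on a bounded constraint set. Theorem 1(c) does not give the largest admissible $\mu$, and Theorem 5 leaves a logarithmic gap.

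## Appendix A. Two lemmas

Write $J=F+\mu\Psi\circ\mathfrak L-\mu S$, where
$$S(x):=\min_z\Big[\Psi(z)+\tfrac12\|B(\mathfrak Lx-z)\|^2\Big].$$
Let $W:=\{w\in\operatorname{ran}B:B^*w\in K\}$. This set is a compact convex neighborhood of $0$ in $\operatorname{ran}B$, and $Q=(B\mathfrak L)^*W$.

**Lemma 1.** The function $S$ is convex, its gradient is Lipschitz with values in $Q$, and $h_Q-c_0\le S\le h_Q$ for a constant $c_0$. If $B\mathfrak Lx\in W$, then $S(x)=\frac12\|B\mathfrak Lx\|^2$. If $\Psi$ is polyhedral, then $\nabla S$ is affine on each of finitely many full-dimensional polyhedra that cover $\mathcal X$.

*Proof.* Fenchel duality gives
$$S(x)=\max_{w\in W}\Big[\langle w,B\mathfrak Lx\rangle-\tfrac12\|w\|^2\Big].\tag{4}$$
The maximizer is the projection $P_W(B\mathfrak Lx)$, so $\nabla S=(B\mathfrak L)^*\circ P_W\circ B\mathfrak L$. All claims follow, using $c_0=\max_{w\in W}\|w\|^2/2$ and Fact 1(b). ∎

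For fixed $d,v\in\mathcal X$, define the second difference
$$D_t\varphi:=\varphi(td+2v)-2\varphi(td+v)+\varphi(td).$$
The contribution of $f_i$ to $D_tF$ is $\langle a_i,v\rangle^2$ times an average of $f_i''$ over points within bounded distance of $t\langle a_i,d\rangle$. It therefore tends to $0$ as $t\to\infty$ whenever $i\notin I(d)$.

**Lemma 2.** If $J$ is convex, then $\limsup_{t\to\infty}(\mu D_tS-D_tF)\le0$.

*Proof.* Apply Fact 1(a) to the support function $\Psi\circ\mathfrak L$. For $j=0,1,2$, the quantity $\Psi(\mathfrak L(td+jv))-t\Psi(\mathfrak Ld)$ tends to $j\gamma$, with $\gamma$ independent of $j$. Hence $D_t(\Psi\circ\mathfrak L)\to0$. The claim follows from $D_tJ\ge0$. ∎

## Appendix B. Proof of Theorem 1

We first show that for each compact set $P\subset\mathcal X$ there is $c_P>0$ such that
$$(\forall z\in P)(\forall d\in\mathcal X)\qquad\nabla^2F(z+d)\succeq c_P\Pi_{V(d)}.\tag{5}$$
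For $i\in I(d)$, the number $\langle a_i,z+d\rangle$ lies in a fixed bounded interval, or in a fixed half-line on which $f_i$ has a curved tail. On these sets $f_i''$ has a positive lower bound. The matrix $\sum_{i\in I(d)}a_ia_i^*$ is positive definite on $V(d)$, and there are finitely many sets $I(d)$. This proves (5).

**(a)** For positive semidefinite $M$ and $N$, we have $N\succeq\mu M$ for some $\mu>0$ exactly when $\operatorname{ran}M\subset\operatorname{ran}N$. Here the two ranges are $\operatorname{span}Q$ and $V_U$.

**(b)** Suppose that $(C_1)$ holds and $v\perp V(d)$. Then
$$\mu\|B\mathfrak Lv\|^2\le\langle v,\nabla^2F(td)v\rangle\to0,$$
so $v\perp Q$. The converse follows from (5) with $P=\{0\}$.

**(c), necessity.** Let $J$ be convex. Fix $d$ and $v\perp V(d)$, and put
$$\psi_t(\rho):=S(td+\rho v)-th_Q(d).$$
By Lemma 1, the values $\psi_t(0)$ are bounded, and the derivatives $\psi_t'$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, $\psi_t$ converges along a sequence $t\to\infty$ to a convex $C^1$ function $\psi$. Lemma 1 and Fact 1(a) give
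$$\gamma-c_0\le\psi\le\gamma,\qquad\gamma(\rho):=\max_{q\in Q^d}\rho\langle q,v\rangle.$$

Apply Lemma 2 with $\rho v$ in place of $v$. Since $v\perp V(d)$, we have $D_tF\to0$. Hence $\psi(2\rho)-2\psi(\rho)+\psi(0)\le0$ for every real $\rho$. By convexity, $\psi$ is affine on each of the two half-lines. Being $C^1$, it is affine on $\mathbb R$.

For $q,q'\in Q^d$ and all $\rho>0$, it follows that
$$\rho\langle q-q',v\rangle\le\gamma(\rho)+\gamma(-\rho)\le2\psi(0)+2c_0.$$
Letting $\rho\to\infty$ and exchanging $q$ and $q'$ gives $v\perp q-q'$. This proves (1).

**(c), sufficiency.** Let $R$ be one of the polyhedra in Lemma 1, and let $N\succeq\mathrm O$ be the constant Hessian of $S$ on its interior. Write $R=P+C$, with $P$ a polytope and $C$ the recession cone of $R$.

Fix $d\in C$. For $x\in R$ and $t\ge0$, we have $\nabla S(x+td)=\nabla S(x)+tNd$. This vector stays in the bounded set $Q$, so $Nd=0$. Therefore
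$$S(x+td)=S(x)+t\langle\nabla S(x),d\rangle.$$
Dividing by $t$ and using $|S-h_Q|\le c_0$ gives $\langle\nabla S(x),d\rangle=h_Q(d)$. Thus $\nabla S(R)\subset Q^d$. Since $R$ has interior points, (1) yields
$$\operatorname{ran}N\subset\operatorname{span}(Q^d-Q^d)\subset V(d).$$

Every $x\in R$ has the form $z+d$ with $z\in P$ and $d\in C$. By (5), $\nabla^2F(x)\succeq\mu N$ on $R$ whenever $\mu\|N\|_{\rm op}\le c_P$. There are finitely many polyhedra, so one $\mu>0$ serves them all.

On any line, $F-\mu S$ is then $C^1$ and convex on each of finitely many intervals that cover the line. Hence it is convex, and so is $J$. ∎

## Appendix C. Proofs of Corollary 1 and Theorem 2

**Lemma 3.** If $E\subset\mathbb R^l$ is a subspace of dimension $k$, then every edge direction of $[-1,1]^l\cap E$ has at least $k-1$ zero entries.

*Proof.* Let $z$ lie in the relative interior of the edge, and set $T:=\{j:|z_j|=1\}$. The direction space of the edge is $\{w\in E:w_j=0\text{ for }j\in T\}$. It has dimension one, so $|T|\ge k-1$. ∎

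*Proof of Corollary 1.* Here $V(d)=\operatorname{span}\{a_i:a_i\perp d\}$. A generic $d$ has $V(d)=\{0\}$, so Theorem 1(b) gives the first claim.

(a) Suppose that (1) holds and $B\ne\mathrm O$. Take an edge of $Q$ with direction $w$. By Fact 1(c), there is a vector $d$ whose face contains this edge and which is orthogonal only to those rows that are parallel to $w$. Since $w\in V(d)$, some row is parallel to $w$. That row has no zero entry, so Lemma 3 gives $\operatorname{rank}B=1$, and $\operatorname{ran}B^*$ is spanned by the row. Conversely, if $Q$ is a segment parallel to $a_i$, then $Q^d$ is a point unless $d\perp a_i$, so (1) holds.

(b) Each $\langle a_i,uv^*\rangle$ is a nonzero polynomial in $(u,v)$. Hence some rank-one matrix $d$ has $V(d)=\{0\}$. But $Q^d=K^d$ is the subdifferential of the nuclear norm at $d$, which is not a singleton. So (1) fails.

(c) Here $h_Q=\Psi\circ\mathfrak L$ is linear on each cone defined by an ordering of the coordinates. If $v\perp V(d)$ and $\epsilon$ is small, then $d\pm\epsilon v$ have the same ties and the same strict inequalities as $d$. Thus $h_Q(d+\epsilon v)+h_Q(d-\epsilon v)=2h_Q(d)$. This implies $v\perp Q^d-Q^d$, so (1) holds. ∎

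*Proof of Theorem 2.* It suffices to prove $(C_2)\Rightarrow(C_0)$. Assume $(C_2)$, so that (1) holds. Taking $d=0$ gives $Q\subset\operatorname{ran}A^*$, where expansions in the rows are unique. We claim that $Q\subset V_U$.

Under (i), fix $i\notin U$ and choose $d\in\operatorname{null}\mathfrak L$ with $\langle a_i,d\rangle\ne0$. Since $f_i$ has a flat tail, we may choose the sign of $d$ so that $i\notin I(d)$. As $d\perp Q$, we have $Q^d=Q$. By (1), $a_i$ does not occur in the expansion of any element of $Q$. This proves the claim under (i).

Under (ii), let $e$ be an edge of $Q$ with direction $w=\sum_jc_ja_j$, and suppose $c_i\ne0$ for some $i\notin U$. Whenever $e\subset Q^d$, symmetry gives $-e\subset Q^{-d}$. By (1), $w\in V(d)\cap V(-d)$, so $i\in I(d)\cap I(-d)$. Since $f_i$ has a flat tail, this forces $\langle a_i,d\rangle=0$. Such vectors $d$ span $w^\perp$, so $a_i$ is parallel to $w$.

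Then $(\mathfrak L^*)^{-1}a_i$ is an edge direction of $K\cap\operatorname{ran}B^*$. By Lemma 3 it has at least $\operatorname{rank}B-1$ zero entries, contrary to (ii). All edge directions therefore lie in $V_U$, and the claim follows from Fact 1(c) and $Q=-Q$.

By independence of the rows, we can now choose $d\perp V_U$ such that $t\langle a_i,d\rangle$ runs into a flat tail for every $i\notin U$. The claim gives $B\mathfrak Ld=0$. For small $v$, Lemma 1 yields $D_tS=\|B\mathfrak Lv\|^2$ for all $t$, while $D_tF\to\langle v,A^*\Lambda Av\rangle$. Lemma 2 and homogeneity in $v$ give $(C_0)$. ∎

## Appendix D. Proof of Theorem 3

Here $I(d)=\{i:\langle a_i,d\rangle\ge0\}$. For injective $B$, the set $Q$ is the cube $[-1,1]^n$. Part (a) follows from Theorem 1(b) and Fact 3.

For the cube, (1) becomes
$$(\forall d)(\forall j)\qquad d_j=0\ \Longrightarrow\ e_j\in V(d).\tag{6}$$
A violation depends only on the signs of $Ad$ and one equation $d_j=0$. It therefore has a rational witness of polynomial size, and the problem is in coNP.

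For hardness, given $A$, form a matrix on $\mathbb R^n\times\mathbb R^n$ with rows $(a_i,0)$ and $\pm(-e_j,e_j)$ for $1\le j\le n$. One row of each opposite pair is always active, so the new subspaces are
$$\widetilde V(d,d')=(V(d)\times\{0\})+\{(-w,w):w\in\mathbb R^n\}.$$
If $V(d)=\mathbb R^n$ for all $d$, then (6) holds for the new matrix. Otherwise, choose $d$ and $j$ with $e_j\notin V(d)$. Then $(0,e_j)\notin\widetilde V(d,0)$, so (6) fails. Fact 3 completes the reduction. ∎

## Appendix E. Proof of Theorem 4

Put $\xi_i:=\cos t_i$ and $P_d:=\sum_{k<n}d_kT_k$, where $T_k$ is the Chebyshev polynomial of degree $k$. Then $\langle a_i,d\rangle=P_d(\xi_i)$, and $P_d$ ranges over all polynomials of degree less than $n$. In particular, any $n$ or fewer rows are linearly independent.

List the signs of the clipped samples in order, and let $c$ be the number of sign changes. Call an entry *isolated* if it has two neighbors and differs from both. Let $r$ be the largest number of pairwise nonadjacent isolated entries.

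**Lemma 4.** In probability, $|U|/m\to p$ and $c/m\to2\kappa$. For every $\epsilon>0$, we have $r\ge(\frac23\kappa-\epsilon)m$ with probability tending to one.

*Proof.* First let $g$ be constant. Given their number $m'$, the clipped signs are independent and identically distributed. Put $w:=p_+p_-/(p_++p_-)^2\le1/4$, so that $wm'/m\to\kappa$.

Let $N_j$ count the windows of $j$ consecutive sign changes. The law of large numbers gives
$$N_{2h-1}/m'\to2w^h,\qquad N_{2h}/m'\to w^h.$$
Since $c=N_1$, the limit of $c/m$ follows. The limit of $|U|/m$ is immediate.

A maximal run of $k$ consecutive changes contributes
$$\lfloor k/2\rfloor=\sum_{j\ge2}(-1)^j\max(k-j+1,0)$$
to $r$. Since $N_j$ is nonincreasing in $j$, for every $H$ we have
$$r=\sum_{j\ge2}(-1)^jN_j\ge\sum_{h=1}^H(N_{2h}-N_{2h+1}).$$
After division by $m'$, the right side tends to $(1-2w)\sum_{h=1}^Hw^h$. As $H\to\infty$, this tends to $w(1-2w)/(1-w)$, which is at least $2w/3$ because $w\le1/4$.

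For a step function $g$, add these counts over its pieces, with an error $O(1)$ per piece. For continuous $g$, take a step function within $\delta$ of $g$ and use the same noise for both. The status of a sample (unclipped, $+$ or $-$) then differs with probability $O(\delta/s)$, independently over samples. Each such difference changes $|U|$, $c$ and $r$ by $O(1)$. Since $p$ and $\kappa$ depend continuously on $g$, letting $\delta\to0$ proves the lemma. ∎

**(a)** Fix $d$, and delete from the sign list the entries indexed by $I(d)\setminus U$. Each deletion removes at most two sign changes. By (2), the remaining entries are strict signs of $P_d$, so they have at most $n-1$ changes. Hence, uniformly in $d$,
$$|I(d)|\ge|U|+\max\Big\{0,\frac{c-n+1}{2}\Big\}.$$
The right side divided by $m$ tends to $\max\{p,\ p+\kappa-\nu/2\}$. This exceeds $\nu$ when $\nu<\nu^\star$. Thus $V(d)=\mathcal X$ for every $d$. By Theorem 1(b), a sufficiently small multiple of the identity satisfies $(C_1)$.

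**(b)** Put $j:=\min\{r,\ n-1-|U|\}$. This is nonnegative with probability tending to one, since $\nu>p$. Choose a set $G$ of $j$ pairwise nonadjacent isolated entries and flip their signs. The new list has $c-2j$ changes. By Lemma 4,
$$\frac{c-2j}{m}\le\max\Big\{\tfrac23\kappa,\ 2\kappa+2p-2\nu\Big\}+o(1)$$
in probability. Both terms of the maximum are less than $\nu$. So $c-2j\le n-3$ with probability tending to one.

Placing one root in each gap where the new list changes sign gives a polynomial $P_d$ of degree at most $n-3$ with exactly these signs. By (2), $I(d)=U\cup G$, a set of at most $n-1$ indices. Some polynomial $P_v$ of degree exactly $n-1$ vanishes at the corresponding nodes. Then $v\perp V(d)$ and $v_{n-1}\ne0$, while $d_{n-1}=0$. Thus (6) fails, and no injective $B$ makes $J$ convex.

Now assume $(C_1)$ for an arbitrary $B$. For $i\in G$, undoing the flip at $i$ leaves at most $n-1$ sign changes. Hence some $d^{(i)}$ has $I(d^{(i)})=(U\cup G)\setminus\{i\}$. The rows indexed by $U\cup G$ are independent, so Theorem 1(b) gives
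$$\operatorname{ran}B^*\subset V(d)\cap\bigcap_{i\in G}V(d^{(i)})=V_U.$$
Given $v$, choose $v'$ with $\langle a_i,v'\rangle=\langle a_i,v\rangle$ for $i\in U$ and $\langle a_i,v'\rangle=0$ for $i\in G$. Then $Bv'=Bv$, and
$$\mu\|Bv\|^2\le\langle v',\nabla^2F(td)v'\rangle\to\langle v,A^*\Lambda Av\rangle.$$
This is $(C_0)$. ∎

## Appendix F. Proof of Theorem 5

**(a)** Put $h:=\lfloor n/2\rfloor$. The nodes $\xi_1,\dots,\xi_h$ are distinct and positive. Hence the values $\chi_1,\dots,\chi_h$ can be interpolated by an even polynomial $P_d$ of degree less than $n$, and also by an odd one.

Here $\mu S$ is a sum of convex functions of single coordinates, each equal to $\lambda x_k^2/2$ near zero. For the even choice, all odd-indexed coordinates of $d$ vanish. For small $v$, therefore, $\mu D_tS\ge\lambda\sum_{k\text{ odd}}v_k^2$. No index $i\le h$ belongs to $I(d)$, so Lemma 2 gives
$$\lambda\sum_{k\text{ odd}}v_k^2\le s^{-2}\sum_{i>h}P_v(\xi_i)^2.$$
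The odd choice gives the same bound for even $k$. Adding the two and using homogeneity, we obtain for all $v$
$$\lambda\|v\|^2\le2s^{-2}\sum_{i>h}P_v(\xi_i)^2.\tag{7}$$

Put $\delta:=\pi h/m\le\pi/2$, and choose $v$ so that
$$P_v(\xi)=T_{n-1}\Big(\frac{2\xi+1-\cos\delta}{1+\cos\delta}\Big).$$
For $i>h$ we have $\xi_i\in[-1,\cos\delta]$, so $|P_v(\xi_i)|\le1$. Since $\operatorname{arsinh}\tan(\delta/2)\ge\delta/2$,
$$P_v(1)=T_{n-1}\big(1+2\tan^2(\delta/2)\big)\ge\cosh((n-1)\delta).$$
As $P_v(1)=\sum_kv_k$, this yields $\|v\|^2\ge e^{2(n-1)\delta}/(4n)$. Substituting in (7) and using $2h\ge n-1$ proves (a).

**(b)** Split the indices into consecutive blocks $\mathcal B$ with $\ell\le|\mathcal B|\le2\ell$. The signs $\chi_i$ are independent and take each value with probability at least $\alpha$. By Chernoff's bound, a given block has fewer than $\alpha|\mathcal B|/2$ entries of a given sign with probability at most $e^{-\alpha\ell/8}\le m^{-2}$. With probability at least $1-2/m$, this happens for no block and neither sign. Assume this event.

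Fix $x$ and $v$, and put $\tau(t):=\sum_kv_k\cos kt$. Call a block *bad* if $\langle a_i,x\rangle$ takes both strict signs on it, and *good* otherwise. There are at most $n-1$ bad blocks, since each contains a sign change of $P_x$ between two of its nodes.

A good block contains at least $\alpha|\mathcal B|/2$ indices with $\chi_i\langle a_i,x\rangle\le0$. For those indices, Fact 2 gives $f_i''(\langle a_i,x\rangle)\ge2/(\pi s^2)$, whether or not the sample is clipped. Thus
$$\langle v,\nabla^2F(x)v\rangle\ge\frac{\alpha}{\pi s^2}\sum_{\mathcal B\text{ good}}|\mathcal B|\min_{i\in\mathcal B}\tau(t_i)^2.$$

Discrete orthogonality of the cosines and the Cauchy–Schwarz inequality give
$$\sum_i\tau(t_i)^2\ge\tfrac m2\|v\|^2,\qquad\int_0^\pi|(\tau^2)'|\,dt\le2\pi n\|v\|^2,\qquad\|\tau\|_\infty^2\le n\|v\|^2.$$
Replacing each value $\tau(t_i)^2$ by its block minimum loses at most $4\pi\ell n\|v\|^2$ in total. Removing the bad blocks loses at most a further $2\ell n^2\|v\|^2$. The sum over good blocks is therefore at least
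$$\Big(\frac m2-15\ell n^2\Big)\|v\|^2\ge\frac m4\|v\|^2.$$
Hence $\nabla^2F(x)\succeq\frac{\alpha m}{4\pi s^2}\mathrm{Id}$ for every $x$. ∎
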